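# A phase transition in an adaptive call admission algorithm for cellular networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask which exploration schedules make the adaptive guard channel algorithm of Beigy and Meybodi find the optimal threshold. We consider one cell with stationary Markovian traffic, take the estimate of the dropping probability to be the cumulative fraction of dropped handoff calls, and assume that the optimal threshold is interior and not an integer. We first show that under the schedules proposed with the algorithm, it converges with probability 1 to a wrong threshold. Then we show that other schedules succeed. If the standard deviation of the $n$th action is $n^{-\theta}$, the algorithm converges to the optimum if and only if $\theta=1/4$ and the product of the learning rate and the slope of the dropping probability at the optimum is below a universal constant, approximately 1.882. This constant is the path coalescence threshold of particles in a random force field. We also find the exact exponent of convergence and give a convergent schedule that needs no traffic parameters.

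*Keywords:* Learning automata; Adaptive call admission control; Limited fractional guard channel policy; Lyapunov exponent; Phase transition

## 1. Introduction

A base station shares its channels between *new calls*, which start in its cell, and *handoff calls*, which arrive from neighboring cells. Losing a call in progress is worse than refusing a new one, so the *guard channel algorithm* refuses new calls once the occupancy reaches a threshold [1]. The *limited fractional guard channel algorithm* (LFG) makes this threshold a real number by randomizing at one occupancy level. With the right threshold, it minimizes the blocking of new calls under a bound $p_h$ on the dropping of handoff calls [2]. That threshold depends on traffic parameters which the station may not know.

Continuous action-set learning automata tune a real parameter from noisy responses [3]. In [4], Beigy and Meybodi introduce such an automaton and use it to tune the LFG threshold. Its $n$th action is Gaussian with standard deviation $\sigma_n$, and its penalty is the distance from $p_h$ to an estimate obtained by counting dropped calls. Theorem 2 of [4] states that the algorithm reaches the optimum if $\sum\sigma_n^3=\infty$, $\sum\sigma_n^4<\infty$ and the cell has enough channels. The argument treats the mean penalty as a fixed function of the current action. A cumulative count, however, depends on all past actions, and the current action changes the estimate by only $O(1/n)$. This raises the question of whether an automaton can learn from a penalty on which its action has almost no effect.

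Several earlier results bear on this question. In [5], it is shown that the step sizes decide whether a two-action automaton can be trapped at the wrong action. The idea that undirected noise can adapt a system, provided the noise vanishes at the goal, goes back to Ashby [6]. In [7], convergence is proved for a driftless diffusion whose variance depends on the *current* value of the objective. In our problem the variance depends on the average of the whole past, and this lag leads to a damped oscillator with white noise stiffness. The change of stability of that linear oscillator is the path coalescence transition, found in [8] and located in [9] by the method of [10]. A rigorous formula for its Lyapunov exponent is given in [11]. The exponent and the critical constant used below are therefore known. Their role in a learning algorithm, and the theorems on the nonlinear algorithm coupled to the cell, appear to be new.

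In this paper, we show that the algorithm with a cumulative estimate has three regimes, provided the optimal threshold is interior and not an integer. If $\sum\sigma_n^4<\infty$, it freezes at a wrong threshold, so Theorem 2 of [4] does not hold for this estimate. If the sum diverges and $n\sigma_n^4$ tends to a limit below a critical value, it converges to the optimum from every initial state. If the limit is finite and above that value, or if $\sigma_n$ decays like a power slower than $n^{-1/4}$, it never settles.

Section 2 recalls the blocking performance of LFG, and Section 3 describes the adaptive algorithm. Section 4 presents the oscillator. The theorems are stated in Section 5, numerical values are given in Section 6, and Section 7 concludes. The proofs are in the appendices.

## 2. Blocking performance of LFG

The cell has $C$ channels. New and handoff calls arrive in independent Poisson streams with positive rates $\lambda_{\rm new}$ and $\lambda_h$. Holding times are independent and exponential with a common mean. A handoff call is accepted whenever a channel is free. Under LFG with parameter $\alpha\in[0,C]$, a new call that finds $i$ busy channels is accepted with probability $q(\alpha-i)$, where
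$$q(t)=\min\{1,\max\{t,0\}\}.$$
For $\alpha=T+\pi$, with $T<C$ an integer and $0\le\pi\le1$, the birth and death equations give the dropping probability
$$B_h(\alpha)=\frac{(\lambda_h+\pi\lambda_{\rm new})A_0}{A_1+(\lambda_h+\pi\lambda_{\rm new})A_2},\tag{1}$$
where $A_0,A_1,A_2>0$ do not depend on $\pi$. Thus $B_h$ is continuous, and on each interval $[T,T+1]$ it is smooth with a positive derivative. The blocking probability of new calls decreases with $\alpha$, so the optimal parameter is the largest one with $B_h(\alpha)\le p_h$ [2].

Let $I\subseteq[0,C]$ be the closed interval searched by the algorithm.

**Assumption 1.** The equation $B_h(\mu^*)=p_h$ has a solution $\mu^*$ in the interior of $I$, and $\mu^*$ is not an integer.

The second condition excludes only finitely many values of $p_h$. We write $b=B_h'(\mu^*)>0$.

## 3. The adaptive call admission algorithm

Let $H_n$ be the number of handoff calls that arrive before the $n$th new call, and let $D_n$ be the number of them that are dropped. The estimate of the dropping probability is
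$$\hat B_n=D_n/\max\{H_n,1\}.\tag{2}$$
Let $c_n$ be the occupancy found by the $n$th new call, $\Pi$ the projection onto $I$, and $a>0$ the learning rate. The initial mean $\mu_1\in I$ and the initial occupancy are arbitrary. For the $n$th new call, the automaton of [4] draws
$$\alpha_n=\mu_n+\sigma_n\xi_n,$$
where $\xi_n$ is a fresh standard Gaussian variable. The call is accepted with probability $q(\Pi\alpha_n-c_n)$, and the mean is updated by
$$\mu_{n+1}=\Pi\big(\mu_n-a\beta_n\sigma_n(\alpha_n-\mu_n)\big),\qquad \beta_n=|\hat B_{n+d}-p_h|.\tag{3}$$

The description in [4] leaves three details open.

- The penalty may be computed at once ($d=0$) or when the next new call arrives ($d=1$). Our results hold for both.
- No window or reset is specified for the counters. We take them to be cumulative, as in (2).
- The update could use the action before or after clipping. We use the Gaussian sample $\alpha_n$ itself, as in Eq. (9) of [4].

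**Assumption 2.** The numbers $\sigma_n$ are deterministic and positive, and they tend to zero.

## 4. A randomly forced oscillator

We begin with an informal explanation, which is not used in the proofs. Put
$$X_n=b(\mu_n-\mu^*),\qquad Y_n=\hat B_n-p_h,\qquad \kappa_n=a^2b^2n\sigma_n^4.\tag{4}$$
Since $\beta_n$ hardly depends on $\xi_n$, the sequence $X_n$ is nearly a martingale, with steps of variance $\kappa_nY_n^2/n$. Near the optimum, $Y_n$ is nearly the average of $X_1,\dots,X_n$. If $\kappa_n\to\kappa$, then in the time $t=\log n$ we expect
$$dX=\sqrt\kappa\,Y\,dW,\qquad dY=(X-Y)\,dt,$$
where $W$ is a Brownian motion. This is the oscillator $\ddot Y+\dot Y=\sqrt\kappa\,Y\dot W$.

We need it both with damping ($\delta=1$) and without ($\delta=0$). For $k>0$, define
$$\mathcal L=\frac k2u^2\partial_x^2+(x-\delta u)\partial_u,\qquad
\Lambda_\delta(k)=-\frac\delta2+\frac{\int_0^\infty t^{1/2}e^{(3\delta^2t-t^3)/(6k)}\,dt}{2\int_0^\infty t^{-1/2}e^{(3\delta^2t-t^3)/(6k)}\,dt}.\tag{5}$$
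The number $\Lambda_\delta(k)$ is the Lyapunov exponent of [9–11]. Note that $\Lambda_\delta(k)>-\delta/2$. The following two properties are proved in Appendix A for completeness. The second is the form taken here by Khasminskii's method [12].

**Property 1.** There is a unique $\kappa_c>0$ with $\Lambda_1(\kappa_c)=0$. The exponent $\Lambda_1$ is negative on $(0,\kappa_c)$ and positive on $(\kappa_c,\infty)$.

**Property 2.** There is a smooth function $V$ of $z=(x,u)\ne0$ such that $V(tz)=V(z)+\log|t|$ and $\mathcal LV=\Lambda_\delta(k)$. The function $uV_x$ vanishes only on finitely many lines through the origin.

## 5. Convergence of the algorithm

Throughout this section, $\mu_n$ follows (2) and (3), and Assumptions 1 and 2 hold. Theorem 1 is proved in Appendix B. Theorems 2 and 3 are proved in Appendix C.

**Theorem 1.** *If $\sum\sigma_n^4<\infty$, then with probability 1, $\mu_n$ converges to a random limit $\mu_\infty$ and $\hat B_n\to B_h(\mu_\infty)$. Every nonempty open subinterval of $I$ contains $\mu_\infty$ with positive probability, but*
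$$P(\mu_\infty=\mu^*)=0.$$

This covers every schedule allowed in [4], for every learning rate and every number of channels. With positive probability, the bound on dropping is violated in the limit. Otherwise, more new calls are blocked than necessary. The theorem does not say that the error is typically large, so it is compatible with the simulations in [4].

**Theorem 2.** *If $\sum\sigma_n^4=\infty$ and $\kappa_n\to\kappa\in[0,\kappa_c)$, then $\mu_n\to\mu^*$ and $\hat B_n\to p_h$ with probability 1. If also $\kappa>0$, then with probability 1,*
$$|\mu_n-\mu^*|+|\hat B_n-p_h|=n^{\Lambda_1(\kappa)+o(1)}.\tag{6}$$

**Theorem 3.** *With probability 1, $\mu_n$ has no limit in each of the following cases:*

1. *$\kappa_n\to\kappa\in(\kappa_c,\infty)$;*
2. *$\kappa_n\to\kappa_c$ and $\sum|\kappa_n-\kappa_c|/n<\infty$;*
3. *$n^\theta\sigma_n$ has a positive finite limit for some $\theta\in(0,1/4)$.*

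**Corollary 1.** *Let $\sigma_n=n^{-\theta}$ with $\theta>0$. Then $P(\mu_n\to\mu^*)=1$ if $\theta=1/4$ and $ab<\sqrt{\kappa_c}$. In every other case this probability is 0.*

**Proof.** Use Theorem 1 for $\theta>1/4$ and Theorem 3 for $\theta<1/4$. For $\theta=1/4$ we have $\kappa_n=a^2b^2$, and Theorems 2 and 3 apply. $\square$

The slope $b$ depends on the traffic, but a logarithmic factor removes the need to know it.

**Corollary 2.** *If $\sigma_n=(n\log(n+1))^{-1/4}$, then $\mu_n\to\mu^*$ with probability 1 for every $a>0$.*

**Proof.** Here $\sum\sigma_n^4=\infty$ and $\kappa_n\to0$. $\square$

## 6. Numerical results

With $s=1/(6\kappa)$, the integrals in (5) can be evaluated from
$$\int_0^\infty t^{p-1}e^{s(3t-t^3)}dt=\frac{s^{-p/3}}3\sum_{j\ge0}\frac{(3s^{2/3})^j}{j!}\,\Gamma\Big(\frac{j+p}3\Big).$$
This gives $\kappa_c\approx3.542$ and $\sqrt{\kappa_c}\approx1.882$. The corresponding value $(2/\kappa_c)^{1/3}\approx0.827$ is the critical damping reported in [9]. Numerically, $\Lambda_1$ is smallest near $\kappa=0.42$, where it is about $-0.136$. The convergence in (6) is thus slow even at the best learning rate. None of these decimal values is used in the proofs.

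## 7. Conclusions

In this paper, the algorithm of [4] was studied with a cumulative estimate of the dropping probability, under stationary traffic and with an interior noninteger optimum. The condition $\sum\sigma_n^4<\infty$, which was imposed to suppress the noise, was shown to prevent learning. When the algorithm does learn, it is because the noise persists everywhere except at the optimum. Among power schedules only $n^{-1/4}$ achieves this, and only below the path coalescence threshold. Integer optima, windowed estimates and updates with clipped actions were not treated.

## Appendix A

This appendix proves Properties 1 and 2.

**Proof (Property 1).** With $s=1/(6k)$, the sign of $\Lambda_1(k)$ is that of
$$N(s)=\int_0^\infty(t-1)t^{-1/2}e^{s(3t-t^3)}dt.$$
Substitute $y=3t-t^3$. The inverse branches are $t_+(y)>1$ for $y<2$, and $t_-(y)<1$ for $0<y<2$. With $G(t)=t^{-1/2}/(1+t)$, we obtain
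$$3N(s)=\int_{-\infty}^0e^{sy}G(t_+)\,dy-\int_0^2e^{sy}\big(G(t_-)-G(t_+)\big)dy.$$
Both integrands are positive because $G$ is decreasing. As $s$ goes from 0 to $\infty$, the first integral decreases from $\infty$ to 0, and the second increases from a finite value to $\infty$. The property follows. $\square$

**Proof (Property 2).** Put $v=x/u-\delta/2$ and $\gamma=\Lambda_\delta(k)+\delta/2$. For $V=\log|u|+\int_0^v\omega$, the equation $\mathcal LV=\Lambda_\delta(k)$ reads
$$\tfrac k2\omega'-(v^2-\delta^2/4)\omega+v-\gamma=0.\tag{A.1}$$
With $P(v)=\frac2k(v^3/3-\delta^2v/4)$, a real analytic solution that is bounded at $+\infty$ is
$$\omega(v)=\frac2k\int_0^\infty(v+t-\gamma)e^{P(v)-P(v+t)}dt.$$
We must show that $V$ extends smoothly across $u=0$.

Eq. (A.1) has a formal solution $v^{-1}+a_2v^{-2}+\cdots$, found recursively. Given $j$, let $\omega_j$ be a smooth function that agrees for $|v|\ge1$ with a truncation whose residual $R$ in (A.1) is $O(|v|^{-j})$. Then
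$$\omega(v)-\omega_j(v)=\frac2k\int_v^\infty R(y)e^{P(v)-P(y)}dy=O(|v|^{-j})\quad\text{as }v\to\pm\infty.$$
At $+\infty$ this holds because $P'\ge1$ there. At $-\infty$, the same bound applies on $[v,v/2]$, and the rest of the integral is exponentially small. By (A.1), each differentiation of $\omega-\omega_j$ costs at most a factor $O(v^2)$. Since $j$ is arbitrary, the expansion can be differentiated any number of times.

Hence $\Psi=\int_0^v\omega-\log|v|$, as a function of $1/v$, has one-sided derivatives of all positive orders at 0, and they agree on the two sides. Its jump at 0 is $\lim_{l\to\infty}\int_{-l}^l\omega$. Completing the square with $y=v+t/2$ gives
$$\int_{-l}^l\omega=\frac2k\int_0^\infty e^{(3\delta^2t-t^3)/(6k)}\int_{-l+t/2}^{l+t/2}\Big(y+\frac t2-\gamma\Big)e^{-2ty^2/k}\,dy\,dt.$$
In the inner integral, the term $y$ contributes $O(t^{1/2})$ uniformly in $l$, and its contribution tends to 0. The remaining part tends to $(t/2-\gamma)\sqrt{\pi k/(2t)}$. By dominated convergence and (5), the jump is zero.

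Therefore $V=\log|x-\delta u/2|+\Psi$ is smooth across $u=0$. Finally, $uV_x=\omega(v)$ for $u\neq0$, and $\omega$ has finitely many zeros because it is analytic and asymptotic to $1/v$. $\square$

## Appendix B

In this appendix we fix notation, prove two lemmas, and then prove Theorem 1.

The letters $K$ and $c$ denote large and small positive constants, which may change from line to line. Let $\mathcal F_n$ be the history up to the $n$th new call, including $\mu_n$ but not $\xi_n$. We write $E_n$ and $P_n$ for conditioning on it. The variable $J_n=H_{n+1}-H_n$ is geometric with mean $r=\lambda_h/\lambda_{\rm new}$, and it is independent of $(\mathcal F_n,\xi_n)$. From (2),
$$\big|\beta_n-|Y_n|\big|\le J_n/\max\{H_n,1\}.\tag{B.1}$$

On $I'=b(I-\mu^*)$, define $f(x)=B_h(\mu^*+x/b)-p_h$. By (1), for some $L$,
$$xf(x)>0\ \ (x\ne0),\qquad |f(x)|\le L|x|,\qquad |f(x)-x|\le Kx^2.$$
Fix $\varepsilon_0>0$ such that $[-2\varepsilon_0,2\varepsilon_0]$ lies in $I'$ and corresponds to no integer threshold. Put
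$$g_n=ab\sigma_n^2,\qquad w_n=-g_n\beta_n\xi_n.$$
Then $X_{n+1}$ is the projection of $X_n+w_n$ onto $I'$, and
$$|X_m-X_n|\le2\max_{n\le i\le m}\Big|\sum_{j=n}^{i-1}w_j\Big|.\tag{B.2}$$
Indeed, if $X_m>X_n$, the projection does not push upward after the last time $i<m$ with $X_i\le X_n$. The other case is symmetric.

**Lemma 1.** $|E_nw_n|\le Kg_n\sigma_n/\max\{H_n,1\}$.

**Proof.** Given $\mathcal F_n$, the variable $\xi_n$ affects $\beta_n$ only through the admission decision. Hence
$$E_n[\beta_n\mid\xi_n]=A+A'q(\Pi\alpha_n-c_n),$$
where $A,A'$ are $\mathcal F_n$-measurable and, by (B.1), $|A'|\le2r/\max\{H_n,1\}$. Also $|q(\Pi\alpha_n-c_n)-q(\mu_n-c_n)|\le\sigma_n|\xi_n|$. Multiply by $g_n\xi_n$ and take expectations. $\square$

The next lemma uses the Poisson equation method for Markov noise [13].

**Lemma 2.** *There is an adapted sequence $S_n=(D_n-p_hH_n)/r+O(1)$ such that*
$$S_{n+1}-S_n=f(X_n)+e_n+\zeta_n.\tag{B.3}$$
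*Here $E_n\zeta_n=0$, $|\zeta_n|\le K(1+J_n)$ and $E_n\zeta_n^2\ge c$. The term $e_n$ is $\mathcal F_n$-measurable and $|e_n|\le K(E_n|w_n|+s_n)$, where $s_n=e^{-c/\sigma_n^2}$ if $|X_n|\le\varepsilon_0$ and $s_n=\sigma_n$ otherwise.*

**Proof.** Under LFG with a fixed parameter $\alpha$, the sequence $c_n$ is a finite Markov chain. Its matrix $Q_\alpha$ has positive entries and is Lipschitz in $\alpha$. Let $G_\alpha(i)$ be the mean one-step increment of $(D_n-p_hH_n)/r$ from state $i$. By the ergodic theorem, its stationary mean is $B_h(\alpha)-p_h$. So the equation
$$\psi_\alpha-Q_\alpha\psi_\alpha=G_\alpha-(B_h(\alpha)-p_h)$$
has a solution that is bounded and Lipschitz in $\alpha$.

Set $S_n=(D_n-p_hH_n)/r+\psi_{\mu_n}(c_n)$ and $\zeta_n=S_{n+1}-E_nS_{n+1}$. Replacing $\psi_{\mu_{n+1}}$ by $\psi_{\mu_n}$ changes $E_n(S_{n+1}-S_n)$ by $O(E_n|w_n|)$. After this replacement, the conditional mean is an affine function of $E_nq(\Pi\alpha_n-c_n)$ with bounded slope, and this function equals $f(X_n)$ at $q(\mu_n-c_n)$. The two acceptance probabilities differ by at most $\sigma_n$. If $|X_n|\le\varepsilon_0$, the map $t\mapsto q(\Pi t-c_n)$ is affine within distance $\varepsilon_0/b$ of $\mu_n$, so only a Gaussian tail contributes to the difference. This bounds $e_n$.

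The upper bound on $\zeta_n$ is clear. For the lower bound, note that $S_{n+1}-S_n=O(1)$ when $J_n=0$. When $J_n=j$ and no call ends during the step, this increment is at least $((1-p_h)j-C)/r-O(1)$. For a fixed large $j$, both events have conditional probability bounded below. $\square$

Since $H_n/n\to r$ and $e_n\to0$, the strong law for martingales gives, with probability 1,
$$X_n\to x\quad\Longrightarrow\quad S_n/n\to f(x)\ \text{ and }\ Y_n\to f(x).\tag{B.4}$$

**Proof of Theorem 1.** We write $\eta_n$ for any deterministic sequence tending to zero. For $j\ge n$, Chebyshev's inequality gives $E_n[1/\max\{H_j,1\}]\le K/(1+j-n)$. By Lemma 1 and the inequalities of Doob and Hölder,
$$E_n\sup_m\Big|\sum_{j=n}^mw_j\Big|\le2\Big(\sum_{j\ge n}g_j^2\Big)^{1/2}+K\sum_{j\ge n}\frac{\sigma_j^3}{1+j-n}\le\eta_n.$$
By (B.2), $X_n$ converges to a limit $X_\infty$ with $E_n|X_\infty-X_n|\le\eta_n$. The limit of $\hat B_n$ follows from (B.4).

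The event $H_n=0$ has positive probability. Conditionally on it and on $\mathcal F_{n-1}$, the step $w_{n-1}=-g_{n-1}p_h\xi_{n-1}$ is a nondegenerate Gaussian variable. So $X_n$ lies in the middle third of any given subinterval of $I'$ with positive probability. For large $n$, Markov's inequality then puts $X_\infty$ in that subinterval with positive probability.

It remains to prove that $P(X_\infty=0)=0$. Suppose not. Let $T_1$ be the first $n\ge N$ with $|X_n|>\varepsilon_0$ or $H_n\notin[rn/2,2rn]$. For large $N$, the event $G=\{X_\infty=0,\ T_1=\infty\}$ has positive probability. Put
$$R_n=|S_n|/n+n^{-1/2},\qquad v_n=\sum_{j\ge n}g_j^2/j\le\eta_n/n.$$
For $N\le j<T_1$, the variable $R_j$ is bounded, and (B.1) gives
$$c|S_j|/j-K(1+J_j)/j\le\beta_j\le KR_j(1+J_j).\tag{B.5}$$

Let $T\le T_1$ be a stopping time, let $\mathbf 1_j$ be the indicator of $\{j<T\}$, and let $N\le n\le m$. Write $\|\cdot\|$ for the $L^4$ norm, either ordinary or conditional on $\mathcal F_n$. By Burkholder's inequality, $\Sigma_m=\sum_{j=n}^{m-1}\zeta_j\mathbf 1_j$ satisfies $\|\Sigma_m\|\le K\sqrt m$. Lemma 2, Burkholder's inequality and Lemma 1 give, in turn,
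$$\|S_{m\wedge T}-S_{n\wedge T}-\Sigma_m\|\le K+K\sum_{j=n}^{m-1}\|(|X_j|+g_jR_j)\mathbf 1_j\|,\tag{B.6}$$
$$\Big\|\sup_m\Big|\sum_{j=n}^m(w_j-E_jw_j)\mathbf 1_j\Big|\Big\|^2\le K\sum_{j\ge n}g_j^2\|R_j\mathbf 1_j\|^2,\tag{B.7}$$
$$\sum_{j\ge n}|E_jw_j|\mathbf 1_j\le K\sqrt{v_n}\Big(\sum_{j\ge n}\sigma_j^2/j\Big)^{1/2}\le\eta_n\sqrt{v_n}.\tag{B.8}$$

*Step 1: $X_n$ is much smaller than $R_n$ whenever $G$ is likely.* Take $T=T_1$ and conditional norms on $\{n<T_1\}$. Let
$$\mathcal A=\sup_{m\ge n}\|X_{m\wedge T}-X_n\|,\qquad \mathcal B=\sup_{m\ge n}\|R_m\mathbf 1_m\|.$$
Both are finite, and $\mathcal B\ge n^{-1/2}$. From (B.2), (B.7) and (B.8) we get $\mathcal A\le\eta_n\mathcal B$. From (B.6) we get $\mathcal B\le K(R_n+|X_n|+\mathcal A)+\eta_n\mathcal B$. Hence $\mathcal A\le\eta_n(R_n+|X_n|)$ for large $n$. Fatou's lemma gives $\mathcal A\ge|X_n|P_n(G)^{1/4}$. Thus, for large $n$,
$$|X_n|\le\eta_nR_n\quad\text{on }\{n<T_1,\ P_n(G)\ge1/2\}.\tag{B.9}$$

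*Step 2: the traffic noise remains in the penalty.* Now take ordinary norms and
$$T=T_1\wedge\inf\{n\ge N':P_n(G)<1/2\}.$$
By Lévy's zero–one law, $\{T=\infty\}\subseteq G$ up to a null set, and $P(T=\infty)>0$ for large $N'$. Fix such an $N'$. Constants may depend on it from here on.

Let $y_m=\|R_m\mathbf 1_m\|$. Using (B.9) in (B.6), with $n=N'$, gives
$$my_m\le K\sqrt m+\sum_{N'\le j<m}\eta_jy_j.$$
Since $\sum_{j<m}\eta_jj^{-1/2}=o(\sqrt m)$, induction gives $y_m\le Km^{-1/2}$. A second use of (B.6) gives $\|S_{m\wedge T}-\Sigma_m\|=o(\sqrt m)$.

By Lemma 2, $E\Sigma_m^2\ge c(m-N')P(T=\infty)$. The variables $\Sigma_m^2/m$ are bounded in $L^2$ and tend to zero on $\{T<\infty\}$, so that event contributes $o(m)$ to $E\Sigma_m^2$. Therefore $E[S_m^2\mathbf 1_m]\ge cm$ for large $m$. By (B.5), $E[w_m^2\mathbf 1_m]\ge cg_m^2/m$.

*Step 3: the remaining displacement cannot be predicted.* Let $\Theta_n=\sum_{j\ge n}(w_j-E_jw_j)\mathbf 1_j$. By Step 2, Lemma 1 and (B.7), we have $E\Theta_n^2\ge cv_n$ and $E\Theta_n^4\le Kv_n^2$ for large $n$. Hölder's inequality gives $E|\Theta_n|\ge c\sqrt{v_n}$.

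On $\{T\le n\}$ we have $\Theta_n=0$. On $\{T=\infty\}$ the projection is inactive and $X_\infty=0$, so $|\Theta_n+X_n|\le\eta_n\sqrt{v_n}$ by (B.8). The event $\{n<T<\infty\}$ has probability tending to zero, so it contributes $o(\sqrt{v_n})$ to $E|\Theta_n|$. Since $E_n\Theta_n=0$, we obtain
$$0=-E[\Theta_n\operatorname{sgn}X_n]=E|\Theta_n|+o(\sqrt{v_n}),$$
which is a contradiction. $\square$

## Appendix C

In this appendix we prove three more lemmas and then Theorems 2 and 3. There are two time scales.

- If $\kappa_n$ has a finite limit, put $\tau=\delta=1$.
- In case 3 of Theorem 3, put $\tau=(2+4\theta)/3<1$ and $\delta=0$.

In both, define
$$h_n=n^{-\tau},\quad t_n=\sum_{j<n}h_j,\quad U_n=h_nS_n,\quad Z_n=(X_n,U_n),\quad k_n=g_n^2n^{3\tau-2}.$$
Then $k_n$ has a finite limit $k$, which is positive when $\delta=0$. When $\delta=1$, we have $k_n=\kappa_n$. In both cases $\sigma_n=O(n^{-c})$. Hence $E\sup_nw_n^2<\infty$, and Lemma 1 gives $\sum|E_nw_n|<\infty$ with probability 1.

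We use three standard facts [14,15]. In them, $M$ is a martingale with increments $dM_n=M_{n+1}-M_n$, and statements about paths hold with probability 1.

- **(M1)** If $E\sup_n(dM_n)^2<\infty$, the following events coincide: $M$ is bounded above; $M$ is bounded below; $M$ has a finite limit; $\sum E_n(dM_n)^2<\infty$.
- **(M2)** If $E_n(dM_n)^2\le Kh_n$, then $M_n/t_n\to0$. Also, given $\mathcal F_N$, the bound $|M_n-M_N|\le R+\varepsilon(t_n-t_N)$ holds for all $n\ge N$ with probability at least $1-K/(\varepsilon R)$.
- **(M3)** If $P_N(A_N)\ge c$ for all large $N$ and $A'_N\in\mathcal F_N$, then $A_N\cap A'_N$ occurs infinitely often whenever $A'_N$ does. This is Lévy's zero–one law applied to the events $\bigcup_{N\ge j}(A_N\cap A'_N)$.

Let $\chi_n=1+|\xi_n|+J_n$, $\Gamma_n=\{|H_n-rn|\le n^{2/3}\}$ and $\Omega_n=\{\chi_n\le\log^2n\}$. Call step $n$ *regular* if $\Gamma_n$ and $\Omega_n$ hold. By the Borel–Cantelli lemma, all but finitely many steps are regular. If $\delta=1$ and $n$ is large, then $|U_n|\le2$ on $\Gamma_n$.

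Let $\Delta_n=(w_n,U_{n+1}-U_n)$ be the step before projection, and let
$$\mathcal L_n=\tfrac12k_nu^2\partial_x^2+(f(x)-\delta u)\partial_u.$$

**Lemma 3.** *Let $n$ be large, let $\Gamma_n$ hold, and let $|Z_n|\ge h_n^{1/2}$. Suppose that the derivatives of $F$ of order $j=1,2,3$ are bounded by $A|Z_n|^{-j}$ within distance $|Z_n|/2$ of $Z_n$. Then $\nabla_nF=(F(Z_n+\Delta_n)-F(Z_n))\mathbf 1_{\Omega_n}$ satisfies*
$$E_n\nabla_nF=h_n\big(\mathcal L_nF(Z_n)+O(A\rho_n)\big),\qquad E_n(\nabla_nF)^2\le KA^2h_n,\qquad|\nabla_nF|\le A,$$
*where $\rho_n=n^{-c}+h_n^{1/2}/|Z_n|$.*

**Proof.** On $\Gamma_n$ we have $Y_n=(1+O(n^{-1/3}))S_n/n+O(1/n)$. Also $g_n/(nh_n)=\sqrt{k_nh_n}$. With (B.1) and Lemma 1, this gives
$$w_n=-\sqrt{k_nh_n}\,\big(|U_n|+O(n^{-1/3}|U_n|+h_n\chi_n)\big)\xi_n,\qquad E_nw_n=O(h_n^{3/2}).\tag{C.1}$$
Lemma 2 then gives $e_n=O(n^{-c}|Z_n|+h_n)$, because $s_n=\sigma_n$ only when $|Z_n|>\varepsilon_0$. Since $h_{n+1}/h_n-1=-h_n(\delta+O(n^{-c}))$, Eq. (B.3) becomes
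$$U_{n+1}-U_n=h_n(f(X_n)-\delta U_n)+h_{n+1}\zeta_n+O(h_nn^{-c}|Z_n|+h_n^2).\tag{C.2}$$
In particular, for every value of $|Z_n|$,
$$|\Delta_n|\le K(h_n^{1/2}|Z_n|+h_n)\chi_n^2.\tag{C.3}$$
When $|Z_n|\ge h_n^{1/2}$, these formulas yield
$$E_n\Delta_n=h_n\big(0,f(X_n)-\delta U_n\big)+O(h_n\rho_n|Z_n|),$$
$$E_n[\Delta_n\Delta_n^{\mathsf T}]=h_n\operatorname{diag}(k_nU_n^2,0)+O(h_n\rho_n|Z_n|^2),\qquad E_n|\Delta_n|^3=O(h_n^{3/2}|Z_n|^3).$$
The same estimates hold with a factor $\mathbf 1_{\Omega_n}$, since $\chi_n$ has exponential tails. On $\Omega_n$ we have $|\Delta_n|=o(|Z_n|)$, and Taylor's formula completes the proof. $\square$

In each application, $A$ is bounded by a constant. We write $M$ for the martingale with increment $\nabla_nF-E_n\nabla_nF$ when the hypotheses of Lemma 3 hold, and 0 otherwise. Both (M1) and (M2) apply to it.

**Lemma 4.** *With probability 1, $\limsup|Z_n|/h_n^{1/2}=\infty$.*

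**Proof.** On the complementary event, $S_n=O(n^{\tau/2})$ and $f(X_n)+e_n=O(n^{-\tau/2})$, with random constants. By (B.3),
$$\max_{l\le n^\tau}\Big|\sum_{j=n}^{n+l-1}\zeta_j\Big|=O(n^{\tau/2}).\tag{C.4}$$
A sum of $l$ consecutive $\zeta_j$ has conditional mean zero, second moment at least $cl$ and fourth moment at most $Kl^2$. By the Hölder and Paley–Zygmund inequalities, it exceeds $c\sqrt l$ with conditional probability at least $c$.

Fix $i$, and take $i$ consecutive blocks of length $\lfloor n^\tau/i\rfloor$ starting at a large $n$. With conditional probability at least $c^i$, their total exceeds $c\sqrt{in^\tau/2}$. By (M3), this happens for infinitely many $n$. Since $i$ is arbitrary, (C.4) has probability zero. $\square$

**Lemma 5.** *Let $k>0$ and $\Lambda=\Lambda_\delta(k)$. The following hold with probability 1.*

*(a) If $X_n\to0$, then $\log|Z_n|/t_n\to\Lambda$.*

*(b) If $\Lambda<0$ and $\liminf|Z_n|=0$, then $Z_n\to0$.*

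**Proof.** Choose $\varepsilon>0$ with $\Lambda-3\varepsilon>-\delta/2$. For (b), require also $\Lambda+2\varepsilon<0$. By Property 2, $\mathcal L_nV=\Lambda+O(|k_n-k|+|x|)$, and Lemma 3 applies to $V$ with a constant $A$. Let
$$\mathcal W_n=\{z:|x|\le\eta,\ |z|\ge h_n^{1/2}/\eta\},$$
where $\eta<\min\{\varepsilon_0,1\}$ is small. On a late regular step with $Z_n\in\mathcal W_n$, the projection is inactive because $|w_n|\le g_n\log^2n$. Thus
$$V(Z_{n+1})-V(Z_n)=h_n(\Lambda+\vartheta_n)+dM_n,\qquad|\vartheta_n|\le K(|k_n-k|+|X_n|+\rho_n)\le\varepsilon.\tag{C.5}$$

Let $A_N$ be the event in (M2), with $R$ so large that $P_N(A_N)\ge1/2$. Suppose that $N$ is large, $A_N$ holds, and all steps from $N$ on are regular. The function $V-\log|z|$ is bounded. So there is a constant $R'$ such that, if $Z_j\in\mathcal W_j$ for $N\le j<n$, then
$$\big|\log(|Z_n|/|Z_N|)-\Lambda(t_n-t_N)\big|\le R'+2\varepsilon(t_n-t_N).\tag{C.6}$$
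Since $\log(h_N/h_n)\ge\delta(t_n-t_N)-1$, it follows that
$$|Z_n|/h_n^{1/2}\ge e^{-R'-1+\varepsilon(t_n-t_N)}\,|Z_N|/h_N^{1/2}.\tag{C.7}$$
Call $N$ a *starting time* if $|Z_N|\ge e^{R'+1}h_N^{1/2}/\eta$. If $N$ is also a starting time, (C.7) shows that the process can leave $\mathcal W_n$ only through $|X_n|>\eta$.

(a) By Lemma 4 and (M3), there are arbitrarily late starting times at which $A_N$ holds. If $X_n\to0$, choose one from which on $|X_n|\le\eta$ and all steps are regular. Then $Z_n\in\mathcal W_n$ for all $n\ge N$, and $\rho_n\to0$ by (C.7). Hence $\vartheta_n\to0$. Summing (C.5) and using (M2) proves (a).

(b) Here $\delta=1$, so $|Z_{n+1}-Z_n|\to0$ by (C.3). Suppose that $\liminf|Z_n|=0<\limsup|Z_n|$. Then $|Z_n|$ visits $[y/2,y]$ infinitely often for every small $y>0$. So there are infinitely many starting times with $|Z_N|\le\eta e^{-R'}$. By (M3), $A_N$ holds at arbitrarily late ones. From such a time, (C.6) and (C.7) show by induction that $Z_n$ stays in $\mathcal W_n$ and tends to zero. This is a contradiction. $\square$

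**Proof of Theorem 2.** Here $\delta=1$, $h_n=1/n$ and $k=\kappa$.

*The case $\kappa>0$.* We first show that $\liminf|Z_n|=0$. Choose a positive $\varepsilon\le\min\{\varepsilon_0,1/(2L)\}$, and set
$$Q=(x-\varepsilon u)^2+2\kappa u^2,\qquad F=e^{-jQ}.$$
Let $\mathcal L_\infty$ be $\mathcal L_n$ with $\kappa$ in place of $k_n$. Then
$$\mathcal L_\infty F=jF\big(\tfrac12j\kappa u^2Q_x^2-\mathcal L_\infty Q\big).$$
The product $uQ_x$ vanishes only on two lines, and $\mathcal L_\infty Q$ is negative on both, away from the origin:

- On $u=0$, we have $\mathcal L_\infty Q=-2\varepsilon xf(x)$.
- On $x=\varepsilon u$, we have $\mathcal L_\infty Q=\kappa u^2+4\kappa u(f(\varepsilon u)-u)\le-\kappa u^2$.

Fix $\eta>0$. By compactness, for large $j$ we have $\mathcal L_\infty F\ge c$ on $\{z\in I'\times[-2,2]:|z|\ge\eta\}$. At late steps the projection cannot decrease $F$, because $\varepsilon U_{n+1}\in I'$. If $|Z_n|\ge\eta$ for all large $n$, Lemma 3 and (M2) would give $F(Z_n)\ge ct_n-o(t_n)$. This is impossible, since $F\le1$.

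Hence $\liminf|Z_n|=0$, and Property 1 and Lemma 5(b) give $Z_n\to0$. Since $t_n\sim\log n$, Lemma 5(a) gives $|Z_n|=n^{\Lambda_1(\kappa)+o(1)}$. Eq. (6) follows from $Y_n=U_n(1+o(1))+O(1/n)$ and $\Lambda_1(\kappa)>-1/2$.

*The case $\kappa=0$.* Let $L'=\max\{2L,1/\varepsilon_0\}$. Choose a smooth $\phi$ with $\phi=1$ on $[0,L']$, $\phi'>0$ on $(L',\infty)$, and $\phi(s)=s^{1/2}$ for large $s$. The function
$$F(x,u)=|x|^{1/2}\phi(|u/x|)$$
extends smoothly to all $z\ne0$ and is homogeneous of degree $1/2$. On the cone $|u|\le L'|x|$ we have $F_u=0$ and $F_{xx}<0$. Outside it we have $uF_u>0$ and $|f(x)|\le|u|/2$. Therefore
$$\mathcal L_nF\le\tfrac12(\kappa_nu^2F_{xx}-uF_u).$$
On the unit circle, $F_{xx}\le-c$ in a neighborhood of the cone, and $uF_u\ge c$ elsewhere. Since $\kappa_n\to0$, homogeneity gives $\mathcal L_nF\le-c\kappa_nu^2|z|^{-3/2}$ for large $n$.

To remove the singularity at the origin, put $F_n(z)=F(z)\varphi(n^{1/4}|z|)$. Here $\varphi$ is smooth and nondecreasing, equals 0 on $[0,1]$, and equals 1 on $[2,\infty)$. On $I'\times[-2,2]$,
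$$\mathcal L_nF_n\le-c\kappa_nu^2+Kn^{-1/8},\qquad|F_{n+1}-F_n|\le Kn^{-9/8}.$$
If $|Z_n|\ge n^{-1/2}$, Lemma 3 applies to $F_n$ with $A=K|Z_n|^{1/2}$, and then $A\rho_n=O(n^{-c})$. If $|Z_n|<n^{-1/2}$, then by (C.3) a late regular step stays in the set where $F_n=0$. When the projection acts at a late step, both points lie in the cone, so it decreases $F_n$. Thus for all sufficiently large $n$,
$$F_{n+1}(Z_{n+1})-F_n(Z_n)\le-cg_n^2U_n^2+Kn^{-1-c}+dM_n.$$

Since $F_n\ge0$, the martingale $M$ is bounded below. It converges by (M1), and so $\sum g_n^2U_n^2<\infty$. By (C.1), $\sum E_nw_n^2<\infty$, and (M1) shows that $\sum w_n$ converges. By (B.2) and (B.4), $X_n\to X_\infty$ and $U_n\to f(X_\infty)$. Because $\sum g_n^2=\infty$, we must have $f(X_\infty)=0$. Hence $X_\infty=0$ and $Y_n\to0$. $\square$

**Proof of Theorem 3.** Suppose first that $X_n\to x\ne0$. By (B.1) and (B.4), $E_nw_n^2\sim g_n^2f(x)^2$. So the conditional variances of the martingale $\sum(w_n-E_nw_n)$ have an infinite sum. The projection eventually acts at no more than one end of $I'$, so the partial sums of $w_n$ are bounded on one side. By (M1), this event has probability zero.

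Suppose next that $X_n\to0$. In cases 1 and 3, $\Lambda_\delta(k)>0$. But $|Z_n|=O(n^{1-\tau})$, which gives $\limsup\log|Z_n|/t_n\le0$. This contradicts Lemma 5(a).

In case 2, we have $\mathcal LV=0$. We construct a function $F$, smooth off the origin and homogeneous of degree $1/2$, such that $\mathcal LF\ge c|z|^{1/2}$. The function
$$\mathcal Le^{V/2}=\tfrac k8(uV_x)^2e^{V/2}$$
is positive except on finitely many lines, by Property 2. On a line $x=vu$, the operator $\mathcal L$ applied to $(x-vu)^2|z|^{-3/2}$ is positive. On the line $u=0$, the same is true for $xu|z|^{-3/2}$. Using angular cutoffs with disjoint supports, we obtain a homogeneous function $F^{(1)}$ with $\mathcal LF^{(1)}>0$ on all the exceptional lines. By compactness of the unit circle, $F=e^{V/2}+\varepsilon F^{(1)}$ has the required property for small $\varepsilon>0$.

Put $\Phi=V+F$. Near the origin,
$$\mathcal L_n\Phi\ge c|z|^{1/2}-K|z|-K|\kappa_n-\kappa_c|\ge-K|\kappa_n-\kappa_c|.$$
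On the event $X_n\to0$, (B.4) gives $Z_n\to0$, so $\Phi(Z_n)\to-\infty$. Lemma 5(a) gives $|Z_n|=n^{o(1)}$, so $\rho_n\le2n^{-c}$ eventually. By Lemma 3, for all sufficiently large $n$,
$$\Phi(Z_{n+1})-\Phi(Z_n)\ge-\frac Kn\big(|\kappa_n-\kappa_c|+n^{-c}\big)+dM_n.$$
The first term on the right is summable. Hence $M_n\to-\infty$, which has probability zero by (M1). $\square$
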